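# Minimax Regret of Remote Estimation over an Unknown, Positively Correlated Gilbert–Elliott Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor reports a scalar Gaussian autoregressive process with coefficient $a$ to a remote estimator over a Gilbert–Elliott channel. Each attempt costs $\lambda>0$, and the sensor sees the channel only through acknowledgments. The transition probabilities are unknown, except that the channel has nonnegative correlation and permits mean-square stable estimation. Packets may carry a header. We determine the minimax regret over $T$ slots, measured against the best scheduler–estimator pair that knows the channel. Let $\tau$ be a known bound on the mean length of a good period. If $|a|>1$ is known and $\tau\ge2a^2$, the regret has exact order $\min\{T,(\tau T)^{3/4}(\log T)^{1/4}\}$. If $|a|=1$, it is linear in $T$, even for memoryless channels. If $0<|a|<1$ and the fading may be arbitrarily slow, it is $\sqrt T$ up to logarithmic factors. The last rate is attained without knowing $T$ or $a$, given a bound $|a|\le1-\epsilon$.

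**Index Terms**—Remote estimation, Gilbert–Elliott channel, online learning, minimax regret, decentralized control.

## I. Introduction

### A. Literature Overview

A battery-powered sensor saves energy by withholding measurements that the remote estimator can predict. How many it can safely withhold depends on the channel, since an error left uncorrected may persist and grow throughout the next outage. Most of the theory takes the channel law as known. For an ideal channel, a threshold scheduler and a Kalman-like estimator are jointly optimal [3], [4]. The work [5] treats a Markov channel whose state reaches the sensor with a one-slot delay.

Dutta and Singh [1] study the case in which the sensor learns the channel state only by transmitting. For a linear estimator and a discounted cost, they show that an optimal scheduler compares its belief about the channel with an error-dependent threshold. They close by asking for algorithms that learn a jointly optimal scheduler and estimator when the source and channel parameters are unknown. The follow-up [2] studies the joint design and proposes an actor–critic method that converges to a locally optimal policy. We know of no regret bound for this model.

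Learning has been studied in neighboring problems. The work [6] learns a sensor schedule under an unknown packet success rate. Logarithmic regret is obtained in [7] for sampling a Wiener process under unknown delay statistics, and in [8] for selecting among channels. A hidden Markov channel also resembles an arm of a restless bandit, for which regret of order $\sqrt T$ against the optimal policy is known, up to logarithms [9]–[11]. Those bounds require bounded rewards and a single decision maker, and they grow with the diameter or mixing time of the chains. Our costs are unbounded, the sensor and the estimator hold different information, and the channel may mix arbitrarily slowly.

### B. Contributions

We keep the source, the channel and the two channel assumptions of [1]. We use the total cost over $T$ slots, and we let packets carry a header so that the sensor can tell the estimator what it has learned. The benchmark may use any estimator, linear or not. No structural description of the optimal pair is assumed.

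1. For known $|a|>1$, and channels whose mean good period is at most a known $\tau\ge2a^2$, the minimax regret has order $\min\{T,(\tau T)^{3/4}(\log T)^{1/4}\}$ (Theorem 3.3). The bounds match up to constants. The hard channels lie near the stability boundary, where silence is profitable only if the stability margin can be certified.
2. For $|a|=1$ the minimax regret is linear, already over memoryless channels (Theorem 3.4).
3. For unknown $|a|\le1-\epsilon$, one scheme has regret $O(\sqrt T\log^6T)$ on every admissible channel, with no dependence on the mixing time. For $a\ne0$, order $\sqrt T$ is necessary (Theorem 4.4).

Thus, under the assumptions of [1] alone, a jointly optimal pair can be learned uniformly over channels if and only if $|a|<1$. These results are statistical, and we make no claim of computational efficiency.

The stable case builds on property (C) of the main theorem of [1], which says that knowing the channel state is worth at most one transmission. We turn a version of this into a second-moment bound. We also use optimistic maximum likelihood [12], Hellinger changes of measure [13], [14], and the elliptical potential argument [15]. The logarithm in the unstable lower bound comes from a change of measure in the manner of [16].

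## II. Problem Formulation

The source is
$$x(t+1)=ax(t)+w(t),\qquad x(0)=0,$$
with i.i.d. standard Gaussian noise. The channel $c(t)\in\{0,1\}$ is a Markov chain independent of the source, and slots with $c(t)=1$ are called good. Its parameter is $\theta=(r_0,r_1)$, where $r_i$ is the probability of leaving state $i$. In the notation of [1], $r_0=p_{01}$ and $r_1=1-p_{11}$.

In slot $t$ the sensor knows $x(0),\dots,x(t)$ and the outcomes of its earlier attempts, and it chooses $u(t)\in\{0,1\}$. A packet is delivered if $u(t)c(t)=1$. It contains $x(t)$ and a header, which may be any function of the sensor's information. The estimator cannot distinguish a loss from silence, and it forms $\hat x(t)$ from the packets delivered before slot $t$.

A *design* $\pi$ specifies both parties, who may share a random seed. The *linear estimator* outputs $a^{t-j}x(j)$, where $j$ is the last delivery before $t$, or $j=0$ if there is none. Its error obeys the recursion of [1],
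$$e(t+1)=a\bigl(1-u(t)c(t)\bigr)e(t)+w(t).$$

For $c(0)=i$, the cost and the regret are
$$J_T(\pi;\theta,i)=\mathbb E\sum_{t<T}\Bigl[(x(t)-\hat x(t))^2+\lambda u(t)\Bigr],$$
$$R_T(\pi;\theta,i)=J_T(\pi;\theta,i)-\inf_{\pi'}J_T(\pi';\theta,i).$$

**Assumption 1.** The stability margin $\eta:=1-a^2(1-r_0)$ is positive.

**Assumption 2.** $s:=r_0+r_1\le1$, that is, $p_{11}\ge p_{01}$.

Under Assumption 2, every slot is good with conditional probability at least $r_0$ given the past. Let $\Theta_\tau$ be the set of channels that satisfy both assumptions and $r_1\ge1/\tau$. We allow $\tau=\infty$. The minimax regret is
$$R_T^\star(a,\tau)=\inf_\pi\ \sup_{\theta\in\Theta_\tau,\ i\in\{0,1\}}R_T(\pi;\theta,i).$$

*Notation.* $\mathcal G_t$ is generated by the seed and by $x(j),c(j)$ for $j\le t$. We write $A\lesssim B$ for $A\le CB$, and each section says what $C$ may depend on. The horizon $T$ is assumed large in terms of the same quantities. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is at most the Kullback–Leibler (KL) divergence.

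## III. Unstable and Marginally Stable Sources

In this section $|a|\ge1$, and constants depend only on $a$ and $\lambda$.

### A. The Price of Silence

Let $\pi^\circ$ attempt in every slot and use the linear estimator, with output $\hat x^\circ$. For any design put $\xi(t)=\hat x^\circ(t)-\hat x(t)$. Given the channel path and the seed, $\xi(t)$ depends on the source only up to the last good slot before $t$. It is therefore orthogonal to $x(t)-\hat x^\circ(t)$. Hence the *gain* over $\pi^\circ$ is
$$\Gamma(\pi):=J_T(\pi^\circ)-J_T(\pi)=\mathbb E\sum_{t<T}\bigl[\lambda(1-u(t))-\xi(t)^2\bigr].\tag{1}$$
In particular $R_T(\pi^\circ)\le\lambda T$, and $R_T(\pi)\ge-\Gamma(\pi)$.

A Gaussian variable $Y$ has density at most $(2\pi\operatorname{Var}Y)^{-1/2}$. So for every event $E$ and constant $m$,
$$\mathbb E[(Y-m)^2;E]\ge\tfrac12\operatorname{Var}(Y)\,\mathbb P(E)^3.\tag{2}$$

**Lemma 3.1.** *Let $\iota_t=\mathbb P(u(t)=0\mid\mathcal G_{t-1})$ and $K_t=\frac12r_0r_1\sum_{l=0}^{T-t-3}(1-\eta)^l$. Every design satisfies*
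$$\Gamma(\pi)\le\lambda+\mathbb E\sum_{t=1}^{T-1}(\lambda\iota_t-K_t\iota_t^3).$$

*Proof.* For $l\ge2$, consider the event
$$u(t)=0,\qquad c(t)=1,\qquad c(t+1)=\dots=c(t+l-1)=0.$$
On it, $\xi(t+l)=a^lx(t)-m$ for a $\mathcal G_{t-1}$-measurable $m$. Given $\mathcal G_{t-1}$, the variable $x(t)$ is Gaussian with variance one and determines $u(t)$. The channel pattern is independent of $x(t)$ and has probability at least $r_0r_1(1-r_0)^{l-2}$.

By (2), this event contributes at least $\frac12r_0r_1(1-\eta)^{l-2}\mathbb E\iota_t^3$ to $\mathbb E\xi(t+l)^2$. Events with the same value of $t+l$ are disjoint. Summing in (1) proves the claim. ∎

Until Theorem 3.4, let $|a|>1$ and $\theta\in\Theta_\tau$. In the lemmas, $\tau\le T$. Put
$$g=\min\{1,\sqrt{\tau\eta}\}.$$
Since $r_0>1-a^{-2}$, we have $K_t\gtrsim\tau^{-1}\min\{1/\eta,T-t-2\}$. Maximizing each term of Lemma 3.1 over $\iota_t\in[0,1]$ gives
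$$\sup_\pi\Gamma(\pi)\lesssim Tg+\sqrt{\tau T}.\tag{3}$$

### B. Cycle Rules

After a delivery we can restart the clock and subtract the predictable part of the source, so that $x(0)=0$ and $c(0)=1$.

**Definition 3.1 (Cycle rule).** A rule $\phi$ consists of constant estimates $m_1,m_2,\dots$ and decisions $u(k)$ that depend on $x(1),\dots,x(k)$. It is used up to the next delivery, in slot $\sigma\ge1$. We require a finite *deadline* from which it attempts in every slot. Set
$$I=\mathbb E\sum_{k=1}^\sigma(1-u(k)),\qquad \mu_k=\mathbb E[\xi(k)^2;\sigma\ge k],\qquad Q=\sum_k\mu_k,\qquad L=\mathbb E\sigma.$$
The gain rate is $\gamma(\theta,\phi)=(\lambda I-Q)/L$. Its supremum over rules is $\gamma^\star(\theta)\in[0,\lambda]$.

**Lemma 3.2.**

*a) $\sup_\pi\Gamma(\pi)\le T\gamma^\star+O(\sqrt{T/\eta})$.*

*b) Repeating a rule with deadline $k$ and rate $\gamma$ for $h$ slots after a delivery gains at least $h\gamma-O((1+|\gamma|)k)$.*

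*Proof.* a) Let $W=\lceil\sqrt{T/\eta}\rceil$. We may assume $W<T$ and $\Gamma(\pi)\ge0$. By (1), some $t\in[T-W,T)$ has $\mathbb E\xi(t)^2\le\lambda T/W$.

From slot $t$ on, attempt until a delivery occurs, in slot $t'$, and multiply the estimate by $a$ in each slot. Then $\xi(j)=a^{j-t}\xi(t)$ for $t\le j\le t'$. These slots contribute at most $\mathbb E\xi(t)^2/\eta$ to $\mathbb E\sum\xi^2$. So $\Gamma(\pi)$ exceeds the gain of the modified design up to $t'$ by at most $\lambda W+\lambda T/(W\eta)$.

The slots up to the first good slot gain $O(1)$. The remaining slots up to $t'$ form complete cycles, the first of which starts at that good slot. Conditionally on its past, each cycle follows some rule. Their gain is therefore at most $\gamma^\star\mathbb Et'\le\gamma^\star(T+1/r_0)$.

b) Complete the last cycle and apply Wald's identity. The overshoot has mean at most $k+1/r_0$, and each of its slots gains at most $\lambda$. ∎

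The next result measures the loss from using a rule built for the wrong channel. Its last part controls the rare event that the channel estimate is far off.

**Proposition 3.1.** *We have $\gamma^\star(\theta)\lesssim g$. Moreover, one can assign to each $\theta'\in\Theta_\tau$ a rule $\phi_{\theta'}$, with deadline $O(\log T)$, such that the following hold for all $\theta\in\Theta_\tau$.*

*a) Suppose that the logarithms of corresponding transition probabilities of $\theta$ and $\theta'$ differ by at most $\delta\le1/\log T$, and that $|\eta-\eta'|\le\eta/2$. Then*
$$\gamma^\star(\theta)-\gamma(\theta,\phi_{\theta'})\lesssim g\Bigl(\delta\log T+\frac{|\eta-\eta'|}{\eta}\Bigr)+\frac1T.$$

*b) Under $\theta$, the rule $\phi_{\theta'}$ has $\mu_k\le T^{C_1}$ for all $k$, where $C_1$ is a constant.*

*Proof.* **Step I: Profitable rules have short cycles.** Suppose $\gamma(\theta,\phi)\ge0$, so that $Q\le\lambda I\le\lambda L$. Let $A_k$ be the event that one of the slots $1,\dots,k-1$ is good. Given a channel path in $A_k$, the variable $\hat x^\circ(k)$ is Gaussian with variance at least $a^{2k-2}$. By (2) and Jensen's inequality,
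$$\mu_k\ge\tfrac12a^{2k-2}\,\mathbb P(\sigma\ge k,A_k)^3.$$
Thus
$$\mathbb P(\sigma\ge k)\le(1-r_0)^{k-1}+(2\lambda L)^{1/3}|a|^{-2(k-1)/3}.$$
Summing gives $L\lesssim1+L^{1/3}$. So $L\lesssim1$, and $\sigma$ has a uniform exponential tail.

Next put $y_k=\mathbb P(\sigma\ge k,u(k)=0)$. We repeat the argument of Lemma 3.1, applying (2) to the unconditional law of $x(k)$. With Hölder's inequality this gives
$$\lambda I\ge Q\ge\frac{r_0r_1}{2\eta}\sum_ka^{2k-2}y_k^3\gtrsim\frac{(\sum_ky_k)^3}{\tau\eta}=\frac{I^3}{\tau\eta}.$$
Also $I\le L\lesssim1$. Hence $I,Q\lesssim g$, and $\gamma^\star\lesssim g$.

**Step II: Construction of $\phi_\theta$.** Start from a rule with rate at least $\max\{0,\gamma^\star-1/T\}$. Impose the deadline $k_0=\lceil C\log T\rceil$. This can only decrease $\sigma$, so $Q$ does not increase. By Step I, for large $C$ it changes $I$ and $L$ by $O(1/T)$.

Now replace each $m_k$ by $\mathbb E[\hat x^\circ(k)\mid\sigma\ge k]$, which again does not increase $Q$. The resulting rule $\phi_\theta$ has rate $\gamma^\star-O(1/T)$ and satisfies $I,Q\lesssim g$.

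On $\{\sigma>k_0\}$, slot $k_0$ is bad, and the rest of the outage is independent of the past. Hence $m_{k+1}=am_k$ for $k>k_0$. When this fixed rule is run on any channel, it follows that $\mu_{k+1}=(1-\eta)\mu_k$ for $k>k_0$, with the margin of that channel. Therefore
$$Q=\sum_{k\le k_0}\mu_k+\frac{\mu_{k_0+1}}\eta,\qquad L=\sum_{k\le k_0}\mathbb P(\sigma\ge k)+\frac{\mathbb P(\sigma>k_0)}{r_0}.\tag{4}$$

**Step III: Part a).** The quantity $I$ and each expectation in (4) is the mean of a nonnegative function of the source and of at most $k_0$ channel transitions. Passing between $\theta$ and $\theta'$ changes each by a factor $1+O(k_0\delta)$. So the rates of $\phi_\theta$ and $\phi_{\theta'}$ each change by at most the order claimed. Since
$$\gamma(\theta',\phi_{\theta'})\ge\gamma(\theta',\phi_\theta)-O(1/T),$$
part a) follows.

**Step IV: Part b).** The variable $\hat x^\circ(k)$ is a mixture of centered Gaussians with variance $O(a^{2k})$. Its mean given an event of probability $p$ is therefore $O(|a|^k\sqrt{\log(1/p)})$. Under $\theta'$ we have $1-r_0'\ge r_1'\ge1/\tau$, so $\mathbb P(\sigma\ge k)\ge\tau^{-k}$.

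Under any channel we thus get $\mu_k\lesssim a^{2k}(1+k\log\tau)$ for $k\le k_0+1$, which is polynomial in $T$. For larger $k$, $\mu_k$ decreases. ∎

### C. Minimax Regret

**Theorem 3.3.** *Let $|a|>1$ and $\lambda>0$, and put $\rho=(\tau T)^{3/4}(\log T)^{1/4}$. For large $T$, uniformly in $\tau\in[2a^2,\infty]$,*
$$\min\{T,\rho\}\lesssim R_T^\star(a,\tau)\lesssim\min\{T,\rho\}.$$

*Proof.* The minimax regret is nondecreasing in $\tau$ and at most $\lambda T$. So we may assume $\tau\le T^{1/3}$.

**Step I: The learning scheme.** Begin with $\pi^\circ$, which reveals the channel path. After $n$ transitions, let $N_i$ be the number that started in state $i$. Call a channel in $\Theta_\tau$ *plausible* if, for both $i$, each of its two transition probabilities $p$ from $i$ satisfies
$$|\sqrt p-\sqrt{\hat p}|\le\sqrt{C\log T/N_i},$$
where $\hat p$ is the empirical frequency. Let $\theta_n$ be any plausible channel, if one exists, and let $\eta_n$ be its margin.

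Put $n_0=\lceil(\tau T)^{3/4}\rceil$. For large $C$, Chernoff's bound shows that with probability at least $1-T^{-C_1-2}$ the following hold for all $n_0\le n<T$: the true channel is plausible, and $N_1\gtrsim n$. These imply $N_0\ge N_1\hat r_1-1\gtrsim n/\tau$. All four transition probabilities are at least $1/\tau$. So, with $\delta_n=C'\sqrt{\tau\log T/n}$,
$$|\eta_n-\eta|\le\delta_n,\tag{5}$$
and the log transition probabilities of $\theta_n$ and $\theta$ differ by at most $\sqrt\tau\,\delta_n$.

Stop at the first $n\ge n_0$ such that
$$\eta_n\ge3\delta_n(T/n)^{3/2}.$$
Keep attempting until a packet announcing $\theta_n$ is delivered, and from then on repeat $\phi_{\theta_n}$. If the scheme never stops, put $n=T$.

**Step II: Upper bound.** Use (3) if $\eta\le\delta_T$, and Lemma 3.2a) otherwise. Since $T\sqrt{\tau\delta_T}\lesssim\rho$, in both cases
$$\sup_\pi\Gamma(\pi)\le T\gamma^\star+O(\rho).\tag{6}$$
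By Proposition 3.1b), the event that the estimates of Step I fail by time $n$ costs $O(1)$ in expectation. Condition on a history up to $n$ on which they hold.

Either $n\le n_0$, or the test failed at $n-1$, in which case $\eta\lesssim\delta_n(T/n)^{3/2}=\delta_T(T/n)^2$. In both cases
$$n\gamma^\star\lesssim ng\lesssim\rho.\tag{7}$$

If the scheme stops, (5) gives $\eta\ge2\delta_n(T/n)^{3/2}$. Also $\sqrt\tau\,\delta_n\lesssim T^{-1/6}\sqrt{\log T}$. So Proposition 3.1a) applies, and
$$T\bigl(\gamma^\star-\gamma(\theta,\phi_{\theta_n})\bigr)\lesssim T\sqrt\tau\,\delta_n\log T+T\delta_n\sqrt{\tau/\eta}+1\lesssim(\tau T)^{5/8}\log^{3/2}T+T\sqrt{\tau\delta_T}\lesssim\rho.$$
By Lemma 3.2b), the scheme gains at least $(T-n)\gamma^\star-O(\rho)$. With (6) and (7), this proves the upper bound.

**Step III: Two channels that are hard to distinguish.** Let $c(0)=1$. Take channels $\theta^0,\theta^1\in\Theta_\tau$ with $r_1=1/\tau$ and margins
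$$\eta^0=1/T,\qquad\eta^1=\zeta\sqrt{\tau\log T/T},$$
where $\zeta>0$ is a small constant.

The channel path is determined by $T$ independent gaps between good slots. A gap equals one with probability $1-r_1$, and otherwise equals one plus a geometric variable with parameter $r_0$. The two gap laws have $\chi^2$-divergence $O((\eta^1)^2/\tau)$. For small $\zeta$, the likelihood ratio $\Lambda$ of $\theta^1$ to $\theta^0$ therefore satisfies
$$\mathbb E_{\theta^0}\Lambda^2\le T^{1/6}.\tag{8}$$

Let $g=\min\{1,\sqrt{\tau\eta^1}\}$, so that $Tg\gtrsim\min\{T,\rho\}$. Consider the rule that uses the linear estimator and is silent only when $k=1$ and $|x(1)|\le\zeta'g$. Under $\theta^1$ it has $I\gtrsim\zeta'g$, $L\lesssim1$, and
$$Q\le(\zeta'g)^2I\bigl(a^2+a^4/(\tau\eta^1)\bigr)\le\lambda I/2$$
for a small constant $\zeta'$. By Lemma 3.2b), the optimal gain under $\theta^1$ is at least a constant times $Tg$.

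**Step IV: Lower bound.** Suppose that $\pi$ has regret at most $Tg$ under $\theta^0$. Put $y_t=(\mathbb E_{\theta^0}\iota_t^3)^{1/3}$ and $Y=\sum_{t=1}^{T-3}y_t$. Lemma 3.1 gives $\sum K_ty_t^3\lesssim Tg+Y$, with $K_t\gtrsim(T-t-2)/\tau$. By Hölder's inequality, with sums over $1\le t\le T-3$,
$$Y^3\le\Bigl(\sum K_t^{-1/2}\Bigr)^2\sum K_ty_t^3\lesssim\tau T\,(Tg+Y).$$
Since $\tau/(Tg^2)\lesssim T^{-1/2}$, this forces $Y\lesssim T^{-1/6}\,Tg$.

The variable $\iota_t$ is the same function of the history under both channels. By (8) and the Cauchy–Schwarz inequality, $\mathbb E_{\theta^1}\iota_t\le T^{1/12}y_t$. So the gain of $\pi$ under $\theta^1$ is at most $\lambda(3+T^{1/12}Y)=o(Tg)$. By Step III, its regret there is at least a constant times $Tg$. ∎

**Theorem 3.4.** *Let $|a|=1$, $\lambda>0$ and $\tau\ge2$. For large $T$, $T\lesssim R_T^\star(a,\tau)\le\lambda T$. The lower bound uses only memoryless channels.*

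*Proof.* The upper bound follows from (1). Let $c(0)=0$, and let $y_t$ be the probability that a given design is silent in slot $t$ when all slots are bad.

*Case i)* $\sum_{T/4\le t\le T/2}y_t\ge T/8$. Take $r_0=1-r_1=1/T$. Slot $t$ is the only good slot with probability at least $1/(3T)$. If the sensor is silent in it, nothing is ever delivered, and $\hat x^\circ(j)=\pm x(t)$ for $j>t$. Since $\operatorname{Var}x(t)=t$, (2) and Jensen's inequality give
$$\mathbb E\sum_j\xi(j)^2\gtrsim T\sum_{T/4\le t\le T/2}y_t^3\gtrsim T^2.$$
By (1), the regret is at least of order $T^2$.

*Case ii)* Otherwise the design makes at least $T/8-1$ attempts on average when all slots are bad. On that path its mean squared error is at least $\sum_t\mathbb Ex(t)^2$, which is the cost of staying silent and is at most $T^2$. For $r_0=1-r_1=T^{-4}$ that path has probability at least $1-T^{-3}$. The regret is then at least $\lambda T/8-O(1)$. ∎

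## IV. Stable Sources

Let $|a|\le1-\epsilon$, so that Assumption 1 is automatic. Except in the proof of the lower bound, constants in this section depend only on $\epsilon$.

### A. Clipping the Model

Write any estimate as the linear estimate plus an offset $m(t)$. Between deliveries the estimator follows a fixed sequence of offsets, which we call its *plan*. We let each header name the new plan.

**Definition 4.1 (Clipped model).** Let $U=\lceil C\sqrt{\log T}\rceil$, and let $[\,\cdot\,]$ denote projection onto $[-U,U]$. The clipped error is
$$\bar e(0)=0,\qquad\bar e(t+1)=\bigl[a(1-u(t)c(t))\bar e(t)+w(t)\bigr].$$
Offsets lie in $T^{-1}\mathbb Z\cap[-U,U]$, and slot $t$ costs $d(t)=(\bar e(t)-m(t))^2+\lambda u(t)$. A *policy* consists of an initial plan and a rule for choosing attempts and new plans from past noise values and outcomes. The optimal cost over $h$ slots from $c(0)=i$ is $v_\theta(h,i)$.

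There are finitely many actions, so backward induction gives a policy that is optimal after every history. We always use such optimal policies. Put
$$D=3(4U^2+\lambda)/\epsilon\lesssim\lambda+\log T.$$
We need two facts.

**(F1)** Changing the clipped error, attempt, delivery and offset in one slot changes the total cost by at most $D$, provided the noise and all later attempts, deliveries and offsets are kept. Indeed, $j$ slots later the two errors differ by at most $2U(1-\epsilon)^j$.

**(F2)** Suppose that $e(0)$ and each noise value have sub-Gaussian norm $O(1)$. Over at most $T$ slots, the true and clipped expected costs of a policy differ by $O(D)$. Also, projecting and rounding the offsets of any design gives a clipped cost at most $O(D)$ above its true cost.

To verify (F2), note that
$$|e(t)|\le(1-\epsilon)^t|e(0)|+\sum_{j=1}^t(1-\epsilon)^{j-1}|w(t-j)|.$$
For large $C$, the right side stays below $U$ except with probability $T^{-4}$. When it does, nothing is clipped, $|e(t)-\bar e(t)|\le(1-\epsilon)^tU$, and projecting an offset can only help. Rounding costs $O(U/T)$ per slot. The exceptional event contributes $O(D)$ by the Cauchy–Schwarz inequality.

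The next lemma plays the role of property (C) in [1]. We omit $\theta$ when it is fixed.

**Lemma 4.1.** *Let $t\le h$.*

*a) Every policy satisfies $\mathbb E[\sum_{j=t}^{h-1}d(j)\mid\mathcal G_t]\ge v(h-t,c(t))-D$.*

*b) Any policy for the first $t$ slots has a continuation whose expected cost is at most $\mathbb Ev(h-t,c(t))+D$.*

*Consequently,*
$$|v(h,i)-v(t,i)-\mathbb E_iv(h-t,c(t))|\le D.\tag{9}$$

*Proof.* Given $\mathcal G_t$, the continuation is a policy for $h-t$ slots, except for its initial error. So a) follows from (F1).

For b), let every earlier plan end with the optimal initial plan for $(h-t,0)$, and attempt in slot $t$. The packet carries the plan that the optimal policy for $(h-t,1)$ has in force after its first slot. Both parties can then follow the optimal policy for $(h-t,c(t))$, with the sensor restarting its own copy of the error at zero. Apply (F1). ∎

Let $\alpha_i(l)=\mathbb P(c(l)\ne i\mid c(0)=i)$. Then
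$$\alpha_i(l)=r_iG(l),\qquad G(l)=\sum_{j<l}(1-s)^j,\qquad\tfrac12\le\frac{G(l)}{\min\{l,1/s\}}\le1.\tag{10}$$

Without deliveries, $\bar e$ is a contracting Markov chain. Its stationary law is unique, hence symmetric. Let $d_0$ be its second moment.

Let $o=(0,0)$ be the frozen channel. By (9), $v_o(\cdot,1)$ is additive up to $D$, so it lies within $D$ of a linear function $(d_0-\Delta)h$. A channel that is always good can imitate any other, and silence is always available. Hence $0\le\Delta\le D/3$ and
$$(d_0-\Delta)h-D\le v_o(h,1)\le v_\theta(h,i)\le d_0h+D.\tag{11}$$

**Lemma 4.2.**

*a) If $s>0$, then $|v(h,0)-v(h,1)|\lesssim D+\Delta/s$.*

*b) Let $\sigma$ be the time from slot $t$ to the first delivery at or after $t$, capped at $L$. Then*
$$\mathbb E\Bigl[\sum_{j<L}d(t+j)\Bigm|\mathcal G_t\Bigr]\ge d_0L-\Delta\,\mathbb E[L-\sigma\mid\mathcal G_t]-4D.$$

*c) $v(h,0)\ge d_0h-2D(1+h\alpha_0(h))$.*

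*Proof.* a) Split $v(h+L,i)$ by (9), once at $L$ and once at $h$. Comparing the two and using (11) gives
$$\alpha_i(L)\,|v(h,0)-v(h,1)|\le4D+\Delta L.$$
Sum over $i$ and take $L=\lceil1/s\rceil$.

b) By (F1), the silent chain under a fixed plan has expected cost within $D$ of $\sum(d_0+m(j)^2)$, from any initial error. Apply this at $t$ and at $t+\sigma$, and subtract. The slots before $t+\sigma$ cost at least $d_0\mathbb E[\sigma\mid\mathcal G_t]-2D$. By Lemma 4.1a) and (11), the remaining slots conditionally cost at least $(d_0-\Delta)(L-\sigma)-2D$.

c) Apply the same subtraction to each stretch between deliveries. The expected number of deliveries is at most $h\alpha_0(h)$. ∎

### B. Planning with the Wrong Model

Consider a *frame* of $n=\lceil\sqrt T\rceil$ slots that starts in state $i$, and let $S_\phi$ be the total cost of a policy $\phi$. Let $\nu_\theta(i)$ be the expected number of channel switches in $n$ transitions.

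**Proposition 4.1.** *Let $\phi'$ be optimal for $\theta'$. Run it on channel $\theta$, with noise that is independent of the channel and has KL divergence $\kappa$ from i.i.d. standard Gaussian noise. Then*
$$\mathbb ES_{\phi'}-v_\theta(n,i)\lesssim D(1+n\kappa+nH_{\rm path}^2),\tag{12}$$
*and, if $s'>0$,*
$$\mathbb ES_{\phi'}-v_{\theta'}(n,i)\lesssim D(1+n\kappa+nH_{\rm ack}^2)+\frac{(D+\Delta/s')^2\,\nu_{\theta'}(i)}{nD}.\tag{13}$$
*Here $H_{\rm path}$ compares the laws of the channel path under $\theta$ and $\theta'$. The distance $H_{\rm ack}$ compares the joint laws of the actual noise and the outcomes of the attempts of $\phi'$.*

*Proof.* **Step I: A second-moment bound.** Work under $\theta'$ with Gaussian noise, and denote expectation by $\mathbb E'$. Put
$$f_t(j)=v(n-t,j)-\mathbb E'_jv(n-t-1,c(1)),\qquad\Psi=\sum_{t<n}f_t(c(t)).$$
By (9) and $v(1,j)=0$, we have $|f_t|\le D$. For any policy $\phi$, let $\mathcal E(\phi)=\mathbb E'S_\phi-v(n,i)$ and $z_t=d(t)-f_t(c(t))$. Then
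$$Z_t:=\mathbb E'\Bigl[\sum_{j\ge t}z_j\Bigm|\mathcal G_t\Bigr]=\mathbb E'\Bigl[\sum_{j\ge t}d(j)\Bigm|\mathcal G_t\Bigr]-v(n-t,c(t)).$$
Lemma 4.1 gives $Z_t\ge-D$ and $\mathbb E'Z_t\le\mathcal E(\phi)+D$. Hence $\mathbb E'|Z_t|\le\mathcal E(\phi)+3D$. Since $z_t$ is $\mathcal G_t$-measurable and $|z_t|\le2D$,
$$\mathbb E'(S_\phi-\Psi)^2\le2\sum_t\mathbb E'z_tZ_t\le4Dn\bigl(\mathcal E(\phi)+3D\bigr).\tag{14}$$
Thus the cost of every good policy is close to one and the same function of the channel path.

**Step II: Change of measure.** For any two laws at Hellinger distance $H$, expanding $dP-dP'$ in square roots gives
$$\mathbb EZ-\mathbb E'Z\le2H\sqrt{\mathbb E'Z^2}+\|Z\|_\infty H^2.$$
For $|Z|\le nD$ this implies
$$\mathbb EZ\le\mathbb E'Z+\frac{\mathbb E'Z^2}{8nD}+9nDH^2.\tag{15}$$

To prove (12), let $\phi$ be optimal for $\theta$. Run it on the same channel path as $\phi'$, with its own independent Gaussian noise, and take $Z=S_{\phi'}-S_\phi$. Then $\mathbb E'Z=-\mathcal E(\phi)$. By (14), $\mathbb E'Z^2\le8Dn(\mathcal E(\phi)+6D)$. The terms $\mathcal E(\phi)$ cancel in (15), and $H^2\le\kappa+H_{\rm path}^2$.

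To prove (13), take $Z=S_{\phi'}-v_{\theta'}(n,i)$. It depends only on the noise and the outcomes, so we may use $H^2\le2\kappa+2H_{\rm ack}^2$. The variable $\Psi-v_{\theta'}(n,i)$ is the sum of the martingale differences
$$v(n-t,c(t))-\mathbb E'[v(n-t,c(t))\mid c(t-1)].$$
By Lemma 4.2a), its variance is $O((D+\Delta/s')^2\nu_{\theta'}(i))$. Combine this with (14) and (15). ∎

### C. The Learning Scheme

For now $a$ and $T$ are given. Every frame opens with an attempt, and the sensor restarts its copy of the error. As in Lemma 4.1b), this costs at most $D$ per frame, provided the estimator knows in advance the plan for a frame that opens in state 0.

**Phase 1: Rough estimates.** Let $M$ be the least odd integer exceeding $8\log T$. The estimator opens every frame with zero offsets.

For each $i$, the first $M$ frames that open in state $i$ are training frames. In these the sensor attempts in every slot and records the length of the initial run in state $i$, capped at $n$.

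In the other frames that open in state 0, the sensor is silent after the opening attempt. In the other frames that open in state 1, it simulates the optimal policy for the frozen channel as if all attempts succeeded. After a failure it attempts in each slot until it has delivered the current simulated plan.

Phase 1 ends at the first opening in state 1 by which the chain of opening states has completed $M$ sojourns in each state. Let $\hat X_i$ be the median length, in frames, of the first $M$ sojourns in $i$. Let $\hat Y_i$ be the median of the recorded runs in $i$. Set
$$\hat r_i=\frac1{\hat X_i\min\{\hat Y_0,\hat Y_1\}}\in[1/T,1],\qquad\hat r=\min_i\hat r_i,\qquad\hat s=\hat r_0+\hat r_1.$$
The candidate set $\mathcal B$ consists of all $\theta'\in(T^{-2}\mathbb Z)^2$ with $s'\le1$ and $\hat r_i/64\le r_i'\le64\hat r_i$.

**Phase 2: Optimistic planning.** Let $\beta=6\log T$. The confidence set contains the candidates whose log-likelihood, for the outcomes of Phase 2, is within $\beta$ of the maximum.

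Each packet, starting with the one that ends Phase 1, announces for each $i$ a minimizer of $v_{\theta'}(n,i)$. The minimum is taken over the confidence set that results if this packet is delivered. A frame that opens in state $i$ runs the optimal policy for the latest delivered minimizer for $i$. Thus the two parties always use the same model.

Call the channel *slow* if
$$\Delta^2\hat r\ge C_\star D^2\hat s^2\log T,\tag{16}$$
where $C_\star$ is a large constant. In that case put $N=\lfloor1/(512\hat s)\rfloor$ and add a safeguard: once $2N$ slots have elapsed since the last attempt, attempt in all remaining slots of the frame. The next lemma shows that optimal policies already monitor a slow channel closely.

**Lemma 4.3.** *Assume (16) and Gaussian noise. On any channel, the optimal policy for any $\theta'\in\mathcal B$ triggers the safeguard with probability at most $1/T$.*

*Proof.* Let $L=\lfloor\Delta N/(10D\log T)\rfloor$. Consider a sensor history at a time $t\le n-L$ whose last channel observation is at least $N$ slots old. Under $\theta'$, the belief that $c(t)=1$ is $b\ge r_0'N/2$. From (16),
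$$\Delta L\gtrsim C_\star D,\qquad b\Delta L\gtrsim C_\star D,\qquad r_1'DL^2\le\Delta L/80.\tag{17}$$

Let $p$ be the conditional probability of an attempt in $[t,t+L)$. It does not depend on the channel law. We claim that $p\ge1/2$, and may assume $u(t)=0$.

Under $\theta'$, let $W$ be the remaining expected cost given this history and $c(t)=1$. Put $V=\mathbb E_1v(n-t-L,c(L))$. Lemmas 4.2b) and 4.1a) give
$$W\ge d_0L-p\Delta L+V-5D.$$

The sensor could instead attempt now, restart optimally if it succeeds, and ignore the attempt if it fails. Optimality therefore gives $W\le v(n-t,1)+D+\lambda/b$. Using the frozen-channel policy shows that $v(L,1)\le(d_0-\Delta)L+D+r_1'DL^2$. With (9),
$$W\le(d_0-\Delta)L+V+3D+r_1'DL^2+D/b.$$
Hence $(1-p)\Delta L\le8D+D/b+r_1'DL^2$. For large $C_\star$, (17) proves the claim.

Between $N$ and $2N$ slots after an observation there are at least $\lfloor30\log T\rfloor$ disjoint windows of length $L$. A union bound over the observations finishes the proof. ∎

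### D. Minimax Regret

We allow the noise law to be slightly wrong, because this will account for an estimated coefficient $a$.

**Proposition 4.2.** *Suppose that the noise is independent of the channel and has KL divergence $\mathcal K$ from i.i.d. standard Gaussian noise over $T$ slots. For every $\theta\in\Theta_\infty$ and $T'\le T$, the expected clipped cost of the scheme over $T'$ slots is at most*
$$v_\theta(T',c(0))+O\bigl(D\sqrt T(\log^5T+\mathcal K)\bigr).$$

*Proof.* Rounding $\theta$ down to the grid changes the path law by $O(1/T)$ in total variation, and all costs by $O(D)$. So we may assume that $\theta$ is on the grid.

A final incomplete frame costs at most $nD$. By Lemma 4.1a), it suffices to sum, over complete frames, the expected excess over $v_\theta(n,i)$, where $i$ is the opening state. Let $\kappa_k$ be the KL divergence of the noise in frame $k$ given the past. By the chain rule, $\mathbb E\sum_k\kappa_k\le\mathcal K$.

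**Step I: Phase 1.** The training frames cost at most $2MnD$. Every other frame has excess
$$O\bigl(D(1+n\kappa_k+n\alpha_i(n))\bigr).$$
To see this, first apply (12) with both channels frozen. For $i=0$, then use Lemma 4.2c) and (11). For $i=1$, the real and simulated actions differ only in bad slots and in slots that follow them, so (F1) and (11) apply.

The sum of $\alpha_i(n)$ over Phase 1 has the same mean as the number of changes of opening state, which is at most $2M+1$. So Phase 1 is within the claimed bound.

Now consider a geometric variable with parameter $p$, capped at $h\le\infty$, and put $m=\min\{h,1/p\}$. It falls below $m/4$ with probability at most $1/4$, and above $4m$ with probability at most $1/4$. By Hoeffding's inequality, except with probability $O(1/T)$, the medians $\hat X_i$ and $\hat Y_i$ are within a factor 4 of $1/\alpha_i(n)$ and $\min\{n,1/r_i\}$. Then (10) gives $\theta\in\mathcal B$. From now on we condition on such an outcome of Phase 1.

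**Step II: Confidence sets.** Observation $j$ of Phase 2 consists of the previously observed state $i_j$, the gap $l_j$ between the two attempts, and the indicator $y_j$ that the new state differs. Given the noise and the earlier observations, $y_j$ is Bernoulli with mean $p_j=\alpha_{i_j}(l_j)$. We assign the observation made at an opening to the preceding frame.

Let $h_j^2(\theta')$ be the squared Hellinger distance between the Bernoulli laws of $y_j$ under $\theta$ and $\theta'$. Let $\Lambda(\theta')$ be the running likelihood ratio of $\theta'$ to $\theta$. The following are nonnegative supermartingales:
$$\Lambda(\theta'),\qquad\sqrt{\Lambda(\theta')}\exp\Bigl(\tfrac12\sum h_j^2(\theta')\Bigr),\qquad\exp\sum(y_j-2p_j),\qquad\exp\sum(p_j/2-y_j).$$
In the last two, the sum may start at any index and may be restricted to $i_j=i$. By Ville's inequality, all of them stay below $\exp\beta$, except with probability $O(1/T)$.

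Call a frame *regular* if these bounds hold up to its opening. The other frames contribute $O(D)$ in total. Up to the opening of a regular frame, every confidence set contains $\theta$, and each of its members has $\sum h_j^2\le3\beta$ on the data that define it.

The parameter $\theta_k$ used in frame $k$ ignores the observations since the last delivery. At most one of these has $y_j=1$, so their $p_j$ sum to $O(\beta)$. On $\mathcal B$ we have $h_j^2\lesssim p_j$ by (10). Hence every regular frame satisfies
$$\sum_{j\text{ before frame }k}h_j^2(\theta_k)\lesssim\log T.\tag{18}$$

Finally, put $r=\min\{r_0,r_1\}$. Switches alternate in direction, so the expected number of switches in $h$ transitions is at most
$$2rh+\mathbb P(\text{at least one switch})\le2rh+1.\tag{19}$$

**Step III: Condition (16) fails.** In a regular frame $v_{\theta_k}(n,i)\le v_\theta(n,i)$, so (13) bounds the excess. By (18) and Lemmas A.1 and A.2 in the Appendix, the expected sum of $H_{\rm ack}^2$ over regular frames is $O(\log^5T)$.

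For the last term of (13), note that
$$\nu_{\theta_k}(i)\lesssim rn+\min\{1,nr_i\}\lesssim rn+\nu_\theta(i).$$
By (19) and $\hat r\ge1/T$, the expected sum of these quantities is $O(\hat rT)$. Since (16) fails, the last term of (13) contributes in total at most a constant times
$$\frac{(D+\Delta/\hat s)^2\,\hat rT}{nD}\lesssim Dn\log T.$$

**Step IV: Condition (16) holds.** Any event satisfies $P(E)\le2P'(E)+2H^2(P,P')$. So by Lemma 4.3, the safeguard adds at most $2nD(1/T+\kappa_k)$ to frame $k$. It ensures that $s'l_j\le1/4$ for every gap and every $\theta'\in\mathcal B$.

Number the frames of Phase 2 from zero, and charge frame zero $nD$. In a regular frame $k\ge1$, write $\theta_k=(r_0',r_1')$ and put
$$\delta=\max_i|\log(r_i'/r_i)|=O(1).$$
Then $|\log(s'/s)|\le\delta$. Also $|\partial\log G(l)/\partial\log s|\le1/3$ when $sl\le1/4$. For the maximizing state $i$, the two values of $\log\alpha_i(l_j)$ therefore differ by at least $2\delta/3$. Hence
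$$h_j^2(\theta_k)\gtrsim\delta^2p_j\qquad\text{whenever }i_j=i.$$

Let $P_i$ be the sum of $p_j$ over the earlier observations with $i_j=i$. Observed changes alternate in direction, so the last two supermartingales give $P_{1-i}\le4P_i+O(\beta)$. By (10), $P_0+P_1\ge rkn/2$. With (18), this yields
$$\delta^2\lesssim\frac{\log T}{1+rkn}.$$

The KL chain rule gives $H_{\rm path}^2\lesssim\delta^2\nu_\theta$, with $\nu_\theta$ evaluated at the opening state. By (19), the frames $2^l\le k<2^{l+1}$ contribute at most 2 to $\mathbb E\sum_k\nu_\theta/(1+rkn)$. So the expected sum of $H_{\rm path}^2$ over regular frames is $O(\log^2T)$, and (12) completes the proof. ∎

**Theorem 4.4.** *Let $\lambda>0$.*

*(A) For each $\epsilon\in(0,1)$ there is a design, depending only on $\epsilon$ and $\lambda$, such that*
$$R_T(\pi;\theta,i)\le C_\epsilon(\lambda+\log T)\sqrt T\log^5T$$
*for all $T\ge2$, $|a|\le1-\epsilon$, $\theta\in\Theta_\infty$ and $i\in\{0,1\}$.*

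*(B) If $0<|a|<1$, then $R_T^\star(a,\infty)\gtrsim\sqrt T$ for large $T$, with a constant depending on $a$ and $\lambda$.*

*Proof.* (A) Use epochs $[T,2T)$, where $T$ now runs over the powers of two. In a bounded number of initial epochs, stay silent and estimate zero.

At the start of a later epoch, the sensor computes the least-squares estimate $\hat a$ and projects it onto $[-1+\epsilon,1-\epsilon]$. Before projection,
$$\hat a-a=\frac{\sum_{t<T}x(t)w(t)}{\sum_{t<T}x(t)^2}.$$
The numerator has fourth moment $O(T^2)$ by Burkholder's inequality. The denominator is at least $\frac14\sum_{t<T-1}w(t)^2$, which exceeds $T/8$ except with exponentially small probability. Hence $\mathbb E(\hat a-a)^4\lesssim T^{-2}$.

Run the scheme with coefficient $\hat a$, which is included in every header. The estimator restarts its linear prediction at zero, so it does not need $\hat a$ before the first delivery. The effective noise is
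$$x(t+1)-\hat ax(t)=w(t)+(a-\hat a)x(t).$$
It is sub-Gaussian and independent of the channel. Its KL divergence $\mathcal K$, conditional on the past, satisfies
$$\mathbb E\mathcal K=\tfrac12\sum_{T\le t<2T}\mathbb E(a-\hat a)^2x(t)^2\lesssim1.$$

Under a fixed policy and fixed noise, replacing $\hat a$ by $a$ moves $\bar e$ by at most $U|\hat a-a|/\epsilon$. The optimal clipped costs therefore differ by at most $DT|\hat a-a|$, which has mean $O(D\sqrt T)$.

By (F2), every design pays at least $\mathbb Ev_\theta(T',c(T))-O(D)$ on the first $T'$ slots of the epoch. So Proposition 4.2 and (F2) bound the regret on any initial part of the epoch by $O(D\sqrt T\log^5T)$. Sum over epochs.

(B) We first bound $\Delta$ from below. On a channel that is always good, use the linear estimator and attempt when $a^2e(t)^2>2\lambda$. For $t\ge1$ this has probability at least $p:=\mathbb P(a^2w(0)^2>2\lambda)>0$. The error recursion gives
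$$(1-a^2)\sum_{t<T}\mathbb Ee(t)^2\le T-a^2\sum_{t<T}\mathbb Eu(t)e(t)^2.$$
So this design saves at least $\lambda pT-O(1)$ over silence. By (F2) and (11), $\Delta\ge\lambda p/2$ for large $T$.

Let $c(0)=0$, and let $A$ be the expected number of attempts of a given design on the frozen channel. Its regret there is at least $\lambda A$.

Now take $\theta=(1/T,0)$. Let $t_1$ be the first good slot and $\sigma$ the first delivery, both capped at $T$. Each value $t_1\in\{1,\dots,T\}$ has probability at least $1/(3T)$. Until $\sigma$, the design behaves as on the frozen channel, independently of $t_1$. A gap of length $l$ between attempts contributes $l(l-1)/2$ to the sum of the possible delays. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E(\sigma-t_1)\ge\frac16\Bigl(\frac T{A+1}-1\Bigr).$$

By Lemma 4.2b) and (F2), the design pays at least $d_0T-\Delta\mathbb E(T-\sigma)-O(D)$. A competitor can attempt every $n$ slots until it succeeds, and then use the frozen-channel policy. It pays at most
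$$d_0T-\Delta\mathbb E(T-t_1-n)+\lambda(n+1)+O(D).$$
The regret under $\theta$ is therefore at least
$$\Delta\Bigl(\frac T{6(A+1)}-n-1\Bigr)-\lambda(n+1)-O(D).$$
This exceeds $\sqrt T$ if $A$ is below a small constant times $\sqrt T$. Otherwise the regret on the frozen channel is at least of order $\sqrt T$. ∎

## V. Conclusion

The cost of not knowing a positively correlated Gilbert–Elliott channel depends sharply on the source. For a stable source with $a\ne0$, the minimax regret is $\sqrt T$ up to logarithms, even when the fading may be arbitrarily slow. For $|a|=1$ it is linear. For a known unstable source and a known bound $\tau\ge2a^2$ on the mean good period, it has order $\min\{T,(\tau T)^{3/4}(\log T)^{1/4}\}$.

Several questions remain. The bounds for stable sources differ by a power of $\log T$. Our schemes call on optimal designs for known channels, and we have not studied how to compute these efficiently. Negative correlation, packets without headers, and an unknown unstable coefficient are not covered.

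## References

[1] M. Dutta and R. Singh, "Optimal scheduling policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2303.16285, 2023.

[2] M. Dutta, R. Singh, and S. Bhatnagar, "Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2512.21630, 2025.

[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706, 2018.

[6] S. Wu, X. Ren, Q.-S. Jia, K. H. Johansson, and L. Shi, "Learning optimal scheduling policy for remote state estimation under uncertain channel condition," arXiv:1810.09820, 2018.

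[7] H. Tang, Y. Sun, and L. Tassiulas, "Sampling of the Wiener process for remote estimation over a channel with unknown delay statistics," arXiv:2207.08020, 2022.

[8] A. S. Leong, D. E. Quevedo, and W. Liu, "Stability enforced bandit algorithms for channel selection in remote state estimation of Gauss–Markov processes," arXiv:2205.09923, 2022.

[9] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[10] Y. H. Jung, M. Abeille, and A. Tewari, "Thompson sampling in non-episodic restless bandits," arXiv:1910.05654, 2019.

[11] S. Wang, L. Huang, and J. C. S. Lui, "Restless-UCB, an efficient and low-complexity algorithm for online restless bandits," arXiv:2011.02664, 2020.

[12] Q. Liu, A. Chung, C. Szepesvári, and C. Jin, "When is partially observable reinforcement learning not scary?" in *Proc. COLT*, 2022.

[13] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

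[14] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[16] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

## Appendix

We use the notation of Proposition 4.2, with $\theta,\theta_k\in\mathcal B$. Put
$$X_k=\sum_{j\text{ in frame }k}h_j^2(\theta_k).$$
The first lemma is a truncated form of the Hellinger subadditivity in [13], [14].

**Lemma A.1.** *Conditionally on the opening of frame $k$, and without the safeguard, $H_{\rm ack}^2\le42\,\mathbb E\min\{1,X_k\}$.*

*Proof.* Add the observation at the next opening to the record. This can only increase the distance, which we denote by $H$. Let $W_j$ be the square root of the likelihood ratio after $j$ observations of the frame, and let $W^*=\max_jW_j$. Then
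$$\mathbb E[W_j\mid\text{past}]=W_{j-1}(1-h_j^2/2),\qquad H^2=2(1-\mathbb EW_{\rm end}).$$

Let $\sigma$ be the first index at which the sum of the $h_j^2$ exceeds one. It is predictable, so
$$H^2\le\mathbb E\sum_{j<\sigma}W_{j-1}h_j^2+2\,\mathbb E[W_{\sigma-1};X_k>1]\le3\,\mathbb E\bigl[W^*\min\{1,X_k\}\bigr].$$

The event $\{W^*\ge1+y\}$ is at least $(1+y)^2$ times as likely under $\theta_k$ as under $\theta$. Its probability under $\theta$ is therefore at most $H^2/y^2$. Integrating gives $\mathbb E(W^*-7)_+\le H^2/6$. Hence $H^2\le21\,\mathbb E\min\{1,X_k\}+H^2/2$. ∎

**Lemma A.2.** *On every sample path, the sum of $\min\{1,X_k\}$ over frames that satisfy (18) is $O(\log^5T)$.*

*Proof.* **Step I: Linear approximation.** As a function of the gap $l$, each transition probability of a channel in $\mathcal B$ has the form
$$F(l)=F_\infty+(F_0-F_\infty)\exp(-\omega l),$$
with $F_0\in\{0,1\}$, $F_\infty\in(0,1)$ and $\omega\in(0,\infty]$. Cover $[1,T]$ by $O(\log^2T)$ intervals $[y,y+y/(8\log T)]$.

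*Case i)* $\omega y\ge4\log T$. Then $\sqrt F$ is within $T^{-2}$ of a constant on the interval.

*Case ii)* $\omega y<4\log T$. On the complex disc with center $y$ and radius $y/(4\log T)$, we have $\operatorname{Re}l>0$ and $|\operatorname{Im}\omega l|<1$. There $F$ is positive on the real axis and nonreal off it, and $|F|\le2$. So $\sqrt F$ is analytic and bounded on the disc. By Cauchy's estimates, a Taylor polynomial of degree $O(\log T)$ approximates it within $T^{-2}$ on the interval. When the interval is rescaled to $[0,1]$, the coefficients are bounded.

Consequently, in dimension $q=O(\log^3T)$, there are vectors $\varphi(i,l,i')$ and $z(\theta')$, each of squared norm $O(q)$, such that
$$\Bigl|\sqrt{\mathbb P_{\theta'}(c(l)=i'\mid c(0)=i)}-\langle\varphi(i,l,i'),z(\theta')\rangle\Bigr|\le T^{-2}.$$

**Step II: Elliptical potential.** Let $V_k$ be $q^{-1}$ times the identity, plus the sum of $\varphi\varphi^\top$ over the observations before frame $k$ and both values of $i'$. Put $z=z(\theta_k)-z(\theta)$. By (18), $z^\top V_kz\lesssim\log T$. As in [15],
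$$X_k\le2z^\top(V_{k+1}-V_k)z+O(1/T)\lesssim\Bigl(\frac{\det V_{k+1}}{\det V_k}-1\Bigr)\log T+\frac1T.$$
Since $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$,
$$\min\{1,X_k\}\lesssim\log T\cdot\log\frac{\det V_{k+1}}{\det V_k}+\frac1T.$$
The log-determinant ratios are nonnegative and sum to $O(q\log T)$, which proves the claim. ∎
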